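# STRING-AVERAGING PROJECTION METHODS WITHOUT UNIFORM CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In every normed space, a convex combination of nonexpansive self-mappings of a convex set, one of which is firmly nonexpansive and has positive weight, is asymptotically regular at the rate $n^{-1/2}$ along each bounded orbit. We prove this and then classify the convex combinations of products of projections by combinatorial criteria. For norm-one linear projections, we determine which have strongly convergent powers in all reflexive spaces, and which have them in all reflexive and strictly convex spaces. For sunny nonexpansive retractions, we determine which are asymptotically regular along bounded orbits in all normed spaces. In particular, the powers of a product of two norm-one projections can fail to converge strongly in a strictly convex renorming of Hilbert space. This answers a question of Badea and Lyubich.

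2020 *Mathematics Subject Classification.* 41A65, 47A35, 47H09, 47J25.

*Key words and phrases.* Asymptotic regularity, firmly nonexpansive operator, inexact orbit, infinite product, norm-one projection, string averaging, sunny nonexpansive retraction.

## 1. Introduction

Projection methods for the convex feasibility problem go back to the Hilbert space theorems of J. von Neumann [18] and I. Halperin [14]. Many of them iterate an operator of the form

$$T=\sum_w \mu(w)\,R_{i_1}R_{i_2}\cdots R_{i_r},\tag{1.1}$$

where $R_1,\dots,R_m$ are projections onto the given sets, $w=i_1i_2\cdots i_r$ runs through finitely many *strings* of indices, and the positive weights $\mu(w)$ add up to one. This is the string-averaging method of Y. Censor, T. Elfving and G. T. Herman [9]. It includes cyclic and averaged projections. In a Banach space one takes the $R_i$ to be norm-one linear projections or, more generally, sunny nonexpansive retractions.

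For norm-one projections in a uniformly convex space, strong convergence was proved by R. E. Bruck and S. Reich [7] for products, and by Reich [21] for convex combinations. C. Badea and Y. I. Lyubich [1] treated all operators (1.1) in complex spaces that are uniformly convex or uniformly smooth, and rates were obtained in [2]. In a general reflexive space, the theorem in [1] requires each projection to be averaged, that is, a proper convex combination of the identity and a contraction. Badea and Lyubich asked whether divergence can occur in a strictly convex space [1, Section 1.4].

S. Reich and Z. Salinas [22] showed that such theorems, and their nonlinear counterparts, survive when the projections are replaced by discontinuous approximations with summable errors. Each of their results on infinite products in Banach spaces assumes uniform convexity or uniform smoothness.

We ask which methods need these assumptions. Two kinds of nonlinear iteration are known to be asymptotically regular along bounded orbits in any normed space. The first is that of an averaged mapping, by S. Ishikawa's theorem [15], with the rate $n^{-1/2}$ found by J.-B. Baillon and Bruck [3]. The second is that of a single firmly nonexpansive mapping, by a theorem of Reich and I. Shafrir [23]. Neither theorem applies to the mean of two arbitrary norm-one projections. Convex combinations of firmly nonexpansive mappings have been studied in Hilbert, uniformly convex and CAT(0) spaces [4, 7, 21, 25].

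Our first result is that the identity in Ishikawa's theorem may be replaced by any firmly nonexpansive mapping. Let $T=\sum a_iT_i$ be a convex combination of nonexpansive self-mappings of a convex subset $C$ of a normed space, and let $\alpha$ be the sum of the $a_i^2$ over the firmly nonexpansive $T_i$. If $\alpha>0$, then

$$\|T^{n+1}x-T^nx\|\le\|Ty-y\|+\frac{4\|x-y\|}{\sqrt{\alpha n}}\qquad\text{for all }x,y\in C.\tag{1.2}$$

We then classify all the methods (1.1). Multiply strings by concatenation, subject to $ii=i$. The *period* $d\ge0$ is the greatest common divisor of the differences $k-l$ for which a product of $k$ strings equals a product of $l$ strings.

1. The powers of $T$ converge strongly for all norm-one projections in all reflexive spaces if and only if $d=1$.
2. They do so in all reflexive and strictly convex spaces if and only if $d\ne0$. The limits then solve the feasibility problem. The case $d=0$ answers the question of Badea and Lyubich.
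3. Bounded orbits are asymptotically regular for all sunny nonexpansive retractions in all normed spaces if and only if either some string has one letter, or $d=1$ and the method belongs to one of three explicit families. Every other method has a divergent orbit for some polyhedral convex cones in a finite-dimensional normed space.

For example, the operator $\sum_{k=1}^{m-1}a_kP_{k+1}P_k$ is studied in [22, Theorem 4.3] in uniformly smooth complex spaces. Its powers converge strongly in all reflexive spaces exactly when $m\ge4$, whereas its nonlinear version can diverge for every $m\ge2$.

Without strict convexity, the limits are fixed points of $T$ but need not lie in the intersection of the sets. In the nonlinear case we pass from asymptotic regularity to convergence only under a compactness assumption, or in reflexive spaces with Opial's property.

Several of our tools are borrowed. Recursions for the distance between two iterates are used by Crandall and Liggett [11] and Kobayashi [16]. Their interpretation through random walks and couplings is developed in [3, 10, 5]. The positive linear estimate adapts Foguel's proof [13] of the Ornstein–Sucheston zero-two law [20]. The counterexamples use the subset construction for unambiguous automata [12], probabilistic bisimulation [17], and the Rota–Strang renorming [24].

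Section 2 contains the definitions and two combinatorial lemmata. Inequality (1.2) is proved in Section 3. Sections 4 and 5 treat the linear and the nonlinear classification, respectively. Section 6 applies them to infinite products of discontinuous operators.

## 2. Preliminaries

We write $\mathbb N=\{1,2,\dots\}$, and $\operatorname{Fix}(T)$ for the fixed point set of $T$. Scalars are real, but Section 4 holds verbatim for complex scalars.

### 2.1. Banach spaces

Let $C$ be a convex subset of a normed space $E$. Following Bruck [6], we call $F:C\to C$ *firmly nonexpansive* if

$$(1+a)\|Fx-Fy\|\le\|a(Fx-Fy)+x-y\|\qquad(x,y\in C,\ a\ge0).\tag{2.1}$$

A *retraction* is a mapping $R:C\to C$ with $R^2=R$. It is *sunny* if $R(Rx+t(x-Rx))=Rx$ whenever $t\ge0$ and $Rx+t(x-Rx)\in C$. Taking $t=1/(1+a)$ shows that sunny nonexpansive retractions are firmly nonexpansive. A *norm-one projection* is a linear idempotent of norm at most one. It is a sunny nonexpansive retraction.

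An orbit $(T^nx)$ is *asymptotically regular* if $\|T^{n+1}x-T^nx\|\to0$. The space $E$ has *Opial's property* [19] if $\liminf\|x_n-x\|<\liminf\|x_n-y\|$ whenever $x_n\to x$ weakly and $y\ne x$.

### 2.2. Exact and inexact orbits

A sequence $(x_n)\subset C$ is an *inexact orbit of $T$ with summable errors* if $\sum\|x_{n+1}-Tx_n\|<\infty$. We need the following result of Butnariu, Reich and Zaslavski [8]; see [22, Theorems 3.2 and 3.3].

**Theorem 2.1.** *Let $T$ be a nonexpansive self-mapping of a closed and convex subset of a Banach space. If all its orbits converge strongly (respectively, weakly) to fixed points of $T$, then so do all its inexact orbits with summable errors.*

### 2.3. Schemes

A *word* is a nonempty finite sequence of the letters $1,\dots,m$ in which adjacent letters are distinct. Its length is denoted by $|w|$. The product $uv$ is the concatenation of $u$ and $v$, with the last letter of $u$ and the first letter of $v$ merged if they are equal. The words form a semigroup $W$. A word acts on infinite words from the left in the same way. Given retractions $R_1,\dots,R_m$ and $w=i_1\cdots i_r$, put $R_w=R_{i_1}\cdots R_{i_r}$. Then $R_{uv}=R_uR_v$.

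A *scheme* is a finitely supported probability measure $\mu$ on $W$. The words in its support are its *strings*. We assume that every letter occurs in some string, and let $\ell$ be the greatest length of a string. The operator of the scheme is

$$T_\mu=\sum_w\mu(w)R_w.$$

If the $R_i$ are linear, then $T_\mu^n=T_{\mu^n}$, where $\mu^n$ is the convolution power.

The next fact is well known; compare [7, 21].

**Lemma 2.2.** *If $E$ is strictly convex and the sunny nonexpansive retractions $R_i$ have a common fixed point $z$, then $\operatorname{Fix}(T_\mu)=\bigcap_i\operatorname{Fix}(R_i)$.*

*Proof.* We have $\|R_ix-z\|\le\|\frac12(x+R_ix)-z\|$. By strict convexity, $\|R_ix-z\|=\|x-z\|$ therefore implies $R_ix=x$. If $T_\mu x=x$, then $\|R_wx-z\|=\|x-z\|$ for each string $w$. Reading $w$ from the right, we find that all its factors fix $x$. The reverse inclusion is clear. □

Consider the integers $k-l$ for which some word is a product of $k$ strings and also a product of $l$ strings. This set contains $0$ and is symmetric. It is closed under addition, since two such identities can be multiplied. Hence it equals $d\mathbb Z$ for a unique $d\ge0$, the *period* of $\mu$. A scheme with a one-letter string has period $1$, because $ii=i$.

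**Definition 2.3.** A scheme is *cyclic* if at least one of the following conditions holds:

- (C1) $m\le2$;
- (C2) there is a word $z$, with last letter $c$, such that each string is $z^k$ or $cz^k$ for some $k\in\mathbb N$;
- (C3) there is a word $z$, with first letter $c$, such that each string is $z^k$ or $z^kc$ for some $k\in\mathbb N$.

**Example 2.4.** The scheme of $R_1R_2$ has period $0$, and that of $\frac12(R_1R_2+(R_1R_2)^3)$ has period $2$. The scheme of $\frac12(R_1R_2+R_2R_1)$ is cyclic and has period $1$, because $(12)(12)(21)=(12)(21)(12)(21)$.

Now consider $\sum_{k=1}^{m-1}a_kR_{k+1}R_k$. For $m=2,3$ the period is $0$: the number of factors in a product is the number of its letters equal to $1$ or $3$. For $m\ge4$ the period is $1$, because $(43)(21)=(43)(32)(21)$. In this case the scheme is not cyclic, since its strings have at least three different first letters.

### 2.4. The suffix graph

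In this subsection $\mu$ has no one-letter strings.

Let $V$ be the set of nonempty suffixes of strings, including the strings themselves. Its one-letter elements are called *terminal letters*. For a finite or infinite word $u$ with at least two letters, let $u'$ be $u$ without its first letter. For a string $w$ and a letter $c$, let $w/c$ be $w'$ if $w$ begins with $c$, and $w$ otherwise. Define probability measures on $V$ by

$$\pi_u=\delta_{u'}\quad\text{if }|u|\ge2,\qquad \pi_c=\sum_w\mu(w)\delta_{w/c}\quad\text{if $c$ is terminal}.$$

Draw an edge $u\to v$ when $\pi_u(v)>0$. Its endpoints have different first letters, so the first letters of the vertices of a path *spell* a word. Put $\tau(u)=1$ if $|u|=1$, and $\tau(u)=0$ otherwise. The number of *ticks* of a path $u_1\to\cdots\to u_r$ is $\sum_{j<r}\tau(u_j)$.

**Remark 2.5.** Let $u\in V$ and let $w_1,\dots,w_k$ be strings, $k\ge0$. Start at $u$, and at the $j$th visit to a terminal letter $c$, move to $w_j/c$. Stop at the $(k+1)$st such visit. This path spells $uw_1\cdots w_k$ and has $k$ ticks. Every path ending at a terminal letter arises in this way. In particular, every terminal letter can be reached from every vertex.

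**Lemma 2.6.** *The scheme $\mu$ is cyclic if and only if, for each terminal letter $c$, all infinite paths from $c$ spell the same infinite word $\omega_c$.*

*Proof.* Suppose $\mu$ is cyclic and $e$ is terminal. By Remark 2.5, it suffices to show that of any two words $ew_1\cdots w_k$, one is a prefix of the other. Under (C1) these words alternate between two letters. Under (C2) we have $e=c$, and they have the form $cz^j$. Under (C3) they have the form $ez^j$ or $ez^jc$, and $ez^jc$ is a prefix of $ez^{j+1}$.

For the converse we use an elementary fact. If the infinite concatenations $vvv\cdots$ coincide for all $v$ in a family, then these $v$ are powers of one word, because the least period of a periodic sequence divides all its periods.

For a string $w$ with last letter $e$, put $\omega_w=w\omega_e$. Then $c\omega_w=\omega_c$ for every terminal $c$, so $\omega_w\in\{\omega_c,\omega_c'\}$. We distinguish three cases.

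If there is only one terminal letter $c$, then $\omega_c'=(w/c)(w/c)\cdots$ for each string $w$. Hence the words $w/c$ are powers of one word, and (C2) holds.

If all the $\omega_w$ equal one infinite word $\omega$, then $w\omega=\omega$ for each string $w$. Let $b$ be the first letter of $\omega$, and obtain $w^\circ$ from $w$ by deleting its last letter if that letter is $b$. Then $\omega=w^\circ w^\circ\cdots$. Hence the $w^\circ$ are powers of one word, and (C3) holds.

In the remaining case there are terminal letters $c\ne e$, and $\omega_w$ takes two values. Thus $\{\omega_c,\omega_c'\}=\{\omega_e,\omega_e'\}$, which forces $\omega_c=cece\cdots$. Each string $w$ is a prefix of $\omega_w$, so (C1) holds. □

Call an equivalence relation on $V$ *stable* if equivalent vertices $u,v$ have the same first letter and satisfy $\pi_u(K)=\pi_v(K)$ for every equivalence class $K$.

**Lemma 2.7.** *If $\mu$ is not cyclic, then equality is the only stable equivalence relation on $V$.*

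*Proof.* Suppose $u\sim v$ and $u\ne v$. If both words have at least two letters, then $u'\sim v'$ and $u'\ne v'$. Repeating this step, we obtain a terminal letter $c$ equivalent to a longer word.

If a class contains a word of length at least two, then by stability all edges from its members lead into a single class. A string ending in $c$ gives a closed path at $c$ whose other vertices have length at least two. So every class along this path has a unique successor class, which also lies along the path.

It follows that the sequence of classes visited by a path starting in one of these classes is determined by its starting point. Every terminal letter belongs to one of them, since it can be reached from $c$. By Lemma 2.6, $\mu$ is cyclic. □

## 3. Convex combinations

The following theorem makes no assumption on the norm and does not require fixed points.

**Theorem 3.1.** *Suppose $C$ is a convex subset of a normed space. Let $T_1,\dots,T_m:C\to C$ be nonexpansive, and let $T_i$ be firmly nonexpansive for all $i$ in a nonempty set $J$. Given positive numbers $a_i$ with $\sum a_i=1$, put*

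$$T=\sum_{i=1}^ma_iT_i,\qquad\alpha=\sum_{i\in J}a_i^2.$$

*If $x\in C$ and $D,\delta\ge0$ satisfy $\|T^kx-x\|\le D+\delta k$ for all $k\in\mathbb N$, then*

$$\|T^{N+1}x-T^Nx\|\le\delta+\frac{2D}{\sqrt{\alpha N}}\qquad\text{for all }N\in\mathbb N.\tag{3.1}$$

*Proof.* Put $x_n=T^nx$, $\rho(n,k)=\|x_{n+k}-x_n\|$ and $\rho_i(n,k)=\|T_ix_{n+k}-T_ix_n\|$. By nonexpansivity,

$$\rho_i(n,k)\le\rho(n,k)\le D+\delta k.\tag{3.2}$$

For $n\ge1$, the triangle inequality gives

$$\rho(n,k)\le\sum_ja_j\rho_j(n-1,k).\tag{3.3}$$

Let $i\in J$ and $n,k\ge1$. Expanding $x_{n+k}$ and $x_n$, and pairing the four terms involving $T_i$ crosswise, we get

$$\begin{aligned}
a_i(T_ix_{n+k}-T_ix_n)+x_{n+k}-x_n
={}&a_i(T_ix_{n+k-1}-T_ix_n)+a_i(T_ix_{n+k}-T_ix_{n-1})\\
&+\sum_{j\ne i}a_j(T_jx_{n+k-1}-T_jx_{n-1}).
\end{aligned}$$

Hence, by (2.1),

$$(1+a_i)\rho_i(n,k)\le a_i\rho_i(n,k-1)+a_i\rho_i(n-1,k+1)+\sum_{j\ne i}a_j\rho_j(n-1,k).\tag{3.4}$$

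In this recursion the gap $k$ performs a symmetric random walk. We estimate its effect with a quadratic barrier. Fix $N,L\in\mathbb N$, put $\lambda=1/(2\alpha N)$, and define

$$h(n,k)=\frac kL+\lambda\big(k(L-k)+2\big)+1-\frac nN.$$

Let $b_i=2\lambda a_i$ for $i\in J$, and $b_i=0$ otherwise. Since $\sum a_jb_j=1/N$,

$$\sum_ja_j\big(h(n-1,k)-b_j\big)=h(n,k).\tag{3.5}$$

We claim that, for every $i$,

$$\rho_i(n,k)\le\delta k+D\big(h(n,k)-b_i\big)\qquad(0\le n\le N,\ 0\le k\le L).\tag{3.6}$$

We have $h(n,k)-b_i\ge k/L+1-n/N$. So (3.6) is trivial when $k=0$, and it follows from (3.2) when $k=L$ or $n=0$.

We now use induction on $n$ and, for fixed $n\ge1$, induction on $k$. By (3.3) and (3.5),

$$\rho(n,k)\le\delta k+Dh(n,k).\tag{3.7}$$

This proves (3.6) for $i\notin J$. For $i\in J$ and $0<k<L$, the induction hypothesis and (3.5) bound the right-hand side of (3.4) by $(1+a_i)\delta k+DB$, where

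$$\begin{aligned}
B&=h(n,k)+a_i\big(h(n,k-1)+h(n-1,k+1)-h(n-1,k)-b_i\big)\\
&=h(n,k)+a_i\big(h(n,k)-2\lambda-b_i\big)\\
&=(1+a_i)\big(h(n,k)-b_i\big).
\end{aligned}$$

This proves the claim.

By (3.7), $\rho(N,1)\le\delta+D\big(1/L+\lambda(L+1)\big)$. If $\alpha N\le4$, then (3.1) already follows from (3.2). Otherwise put $s=\sqrt{2\alpha N}>2\sqrt2$ and $L=\lceil s\rceil$. Then

$$\frac1L+\lambda(L+1)\le\frac2s+\frac2{s^2}\le\frac{2\sqrt2}s=\frac2{\sqrt{\alpha N}}.\qquad\square$$

**Corollary 3.2.** *For $T$ as in Theorem 3.1, inequality (1.2) holds. Consequently, for each $x\in C$,*

$$\lim_{n\to\infty}\|T^{n+1}x-T^nx\|=\inf_{y\in C}\|Ty-y\|.$$

*Proof.* We have $\|T^kx-x\|\le2\|x-y\|+k\|Ty-y\|$, so (3.1) gives (1.2). The limit formula follows because no term $\|T^{n+1}x-T^nx\|$ is smaller than the infimum. □

When one of the $T_i$ is the identity, better constants are known [3, 10]. In general, the order $(\alpha n)^{-1/2}$ cannot be improved; see Proposition 4.2.

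## 4. The linear case

In this section $P_1,\dots,P_m$ are norm-one projections and $T=\sum_w\mu(w)P_w$.

### 4.1. Convergence

We begin with a quantitative zero-two law, following the method of [13].

**Proposition 4.1.** *If $\mu$ has period $d\ge1$, then there is a constant $K=K(\mu)$ such that, in every Banach space,*

$$\|T^{n+d}-T^n\|\le K/\sqrt n\qquad\text{for all }n\in\mathbb N.$$

*Proof.* Choose a word $\xi$, an integer $k$ and $\varepsilon\in(0,1)$ such that $\mu^k(\xi)\ge\varepsilon$ and $\mu^{k+d}(\xi)\ge\varepsilon$. Put $r=k+d$ and $M=\frac12(I+T^d)$. The measure $\mu^r$ dominates both $\varepsilon\delta_\xi$ and $\varepsilon\delta_\xi*\mu^d$, and hence their mean. Therefore

$$T^r=\varepsilon P_\xi M+(1-\varepsilon)U,\qquad\|U\|\le1.$$

Set $\beta(n,j)=\|T^nM^j(I-T^d)\|$. Since $M$ commutes with $T$,

$$\beta(n+r,j)\le\varepsilon\beta(n,j+1)+(1-\varepsilon)\beta(n,j).$$

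The binomial expansion of $M^j$ gives

$$\beta(0,j)\le2^{1-j}\binom j{\lfloor j/2\rfloor}\le\frac2{\sqrt{j+1}}.$$

Let $N=\lfloor n/r\rfloor$, and let $X$ be binomial with parameters $N$ and $\varepsilon$. Since $\mathbb E(1+X)^{-1}\le1/((N+1)\varepsilon)$, we obtain

$$\beta(n,0)\le\beta(Nr,0)\le\mathbb E\frac2{\sqrt{1+X}}\le\frac2{\sqrt{(N+1)\varepsilon}}\le2\sqrt{\frac r{\varepsilon n}}.\qquad\square$$

**Proposition 4.2.** *For every scheme with $m\ge2$, there are norm-one projections on $\ell_1$, a unit vector $x$ and a number $\kappa>0$ such that $\|T^{n+1}x-T^nx\|\ge\kappa/\sqrt n$ for all $n\in\mathbb N$. If $T=\sum a_iP_i$ and $\alpha=\sum a_i^2\le1/2$, the lower bound may be taken to be $1/(101\sqrt{\alpha n})$ for $n\ge1/\alpha$.*

*Proof.* Adjoin an empty word to $W$, and let $P_i\delta_\xi=\delta_{i\xi}$ on $\ell_1(W\cup\{\emptyset\})$. For $x=\delta_\emptyset$ we have $T^nx=\mu^n$.

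Let $L_n$ be the length of a product of $n$ independent strings with law $\mu$. It is the sum of their lengths minus the number of merges. Hence $\mathbb EL_{n+k}-\mathbb EL_n=\eta k$ and $\operatorname{Var}L_n\le vn$ for constants $\eta$ and $v$, and $\eta>0$ because $m\ge2$.

Suppose $16v(n+k)\le\eta^2k^2$. By Chebyshev's inequality, each of $L_n$ and $L_{n+k}$ differs from its mean by less than $\eta k/2$ with probability at least $3/4$. Thus

$$1\le\|\mu^{n+k}-\mu^n\|_1\le k\|\mu^{n+1}-\mu^n\|_1.$$

We can take $k=O(\sqrt n)$. In the special case, $\eta=1-\alpha$, and we can take $v=3\alpha$ and $k=\lceil100\sqrt{\alpha n}\rceil$. □

### 4.2. Divergence

When $d\ne1$, we build projections which count the strings in a product.

**Proposition 4.3.** *Let $\mu$ have period $d$.*

(i) *If $d\ne1$, there are norm-one projections on a finite-dimensional normed space and a point $x$ such that $\inf_n\|T^{n+1}x-T^nx\|>0$.*

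(ii) *If $d=0$, there are also such projections and such a point in a strictly convex space isomorphic to $\ell_2$.*

*Proof.* Since $d\ne1$, there are no one-letter strings, and Subsection 2.4 applies. For (i), let $G=\mathbb Z/q\mathbb Z$, where $q=d$ if $d\ge2$ and $q=2$ if $d=0$. For (ii), let $G=\{0,1,2,\dots\}$.

*Step 1: the projections.* Consider the pairs $(A,u)$, where $u\in A\subset V$ and all words in $A$ have the same first letter. Let $M$ be their number. Let $(H,|\cdot|)$ be a Hilbert space with orthonormal basis $e(A,u,k)$, indexed by these pairs and by $k\in G$.

If the words of $A$ begin with $i$, put $P_ie(A,u,k)=e(A,u,k)$. Otherwise, let $A_i$ be the set of vertices which begin with $i$ and have an edge into $A$. For each $v\in A_i$, fix one such edge $v\to s(v,A)$, and put

$$P_ie(A,u,k)=\sum_{v\in A_i,\ s(v,A)=u}e(A_i,v,k+\tau(v)).$$

Empty sums are zero. Clearly $P_i^2=P_i$.

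Let $\xi$ be a word whose last letter is the first letter of the words of $A$. Let $A_\xi$ be the set of initial vertices of paths which spell $\xi$ and end in $A$. Our choice of edges selects one such path from each $v\in A_\xi$. Denote its endpoint by $f(v)$ and its number of ticks by $t(v)$. Induction on $|\xi|$ gives

$$P_\xi e(A,u,k)=\sum_{v\in A_\xi,\ f(v)=u}e(A_\xi,v,k+t(v)).\tag{4.1}$$

The condition on the last letter is no restriction, since appending that letter does not change the left-hand side.

Thus every $P_\xi$ is an $M\times M$ matrix whose entries are zero or shifts of $\ell_2(G)$, and its norm is at most $M$. It follows that

$$\|x\|_0=\max\Big\{|x|,\ \sup_{\xi\in W}|P_\xi x|\Big\}$$

is an equivalent norm in which all the $P_i$ are norm-one projections.

*Step 2: the orbit.* Fix a string $w_0$ with last letter $c$, and put $x=P_{w_0}e(\{c\},c,0)$. Then $T^nx$ is a convex combination of the vectors $P_\xi e(\{c\},c,0)$, where $\xi=w_1\cdots w_nw_0$ is a product of $n+1$ strings.

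Apply (4.1) with $A=\{c\}$. By Remark 2.5, $A_\xi$ contains the first factor of $\xi$. Moreover, if $v\in A_\xi$ is any string, then $\xi$ is also a product of $t(v)+1$ strings. Hence $t(v)=n$ in $G$.

Let $\Phi_n$ be the sum of all the coordinate functionals with indices $(B,v,n)$, where $v$ is a string. We have shown that $\Phi_n(T^nx)\ge1$ and $\Phi_n(T^{n+1}x)=0$. Therefore

$$|T^{n+1}x-T^nx|\ge M^{-1/2}\qquad\text{for all }n.\tag{4.2}$$

This proves (i).

*Step 3: strict convexity.* In case (ii), let $\Pi_L$ be the coordinate projection onto the levels $k\le L$, where $L\ge0$. Any $\ell$ consecutive vertices of a path include a terminal letter. So (4.1) shows that $\Pi_LP_\xi=0$ whenever $|\xi|\ge r_L:=\ell(L+1)+1$.

For a finite, possibly empty, sequence of letters $\sigma=(i_1,\dots,i_r)$, put $x_0=x$ and $x_j=P_{i_j}x_{j-1}$, and define the quadratic form

$$Q_{L,\sigma}(x)=|\Pi_Lx_r|^2+\sum_{j=1}^r|\Pi_L(x_j-x_{j-1})|^2.$$

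This form does not change if we delete immediate repetitions from $\sigma$ and then keep only its first $r_L$ letters. Hence $Q_L=\max_\sigma Q_{L,\sigma}$ is the maximum of finitely many bounded forms. By telescoping and the Cauchy–Schwarz inequality, each of them is at least $|\Pi_Lx|^2/(r_L+1)$. The parallelogram law now gives

$$Q_L\Big(\frac{x+y}2\Big)\le\frac{Q_L(x)+Q_L(y)}2-\frac{|\Pi_L(x-y)|^2}{4(r_L+1)}.\tag{4.3}$$

Placing $i$ at the start of $\sigma$ shows that $Q_L(P_ix)\le Q_L(x)$.

Choose $\varepsilon_L>0$ with $\varepsilon_LQ_L(x)\le2^{-L}|x|^2$ for all $x$, and put

$$\|x\|^2=\|x\|_0^2+\sum_{L\ge0}\varepsilon_LQ_L(x).$$

This is an equivalent norm in which each $P_i$ is a norm-one projection. It is strictly convex by (4.3), since the $\Pi_L$ separate points. Together with (4.2), this proves (ii). □

For $T=P_1P_2$, the basis consists of two sequences $(e_k)$ and $(f_k)$, with

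$$P_1e_k=P_1f_k=e_k,\qquad P_2f_k=f_k,\qquad P_2e_k=f_{k+1}.$$

With the norm of Step 3, this is an example of the kind requested in [1].

**Theorem 4.4.** *Let $\mu$ be a scheme of period $d$.*

(i) *The powers of $T$ converge strongly for all norm-one projections in all reflexive Banach spaces if and only if $d=1$. The same condition is necessary and sufficient for convergence in all finite-dimensional normed spaces.*

(ii) *They converge strongly for all norm-one projections in all reflexive and strictly convex Banach spaces if and only if $d\ge1$. In these spaces the limit is then a norm-one projection onto $\bigcap_iP_i(E)$.*

*Proof.* Necessity follows from Proposition 4.3.

Let $E$ be reflexive and $d\ge1$. By the mean ergodic theorem, $E$ is the direct sum of $\operatorname{Fix}(T^d)$ and the closure of $(I-T^d)E$. By Proposition 4.1, $T^{dn}\to0$ strongly on the second summand. So $T^{dn}$ converges strongly to a norm-one projection $Q$ onto $\operatorname{Fix}(T^d)$. For $d=1$ this proves (i).

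If $E$ is also strictly convex, Lemma 2.2, applied to $\mu^d$, gives $\operatorname{Fix}(T^d)=\bigcap_iP_i(E)$. Hence $T^{dn+r}x\to T^rQx=Qx$ for $0\le r<d$. This proves (ii). □

## 5. The nonlinear case

Now let $R_1,\dots,R_m$ be sunny nonexpansive retractions and $T=T_\mu$. We say that $\mu$ is *regular* if there is a constant $K=K(\mu)$ such that

$$\|T^{n+1}x-T^nx\|\le\frac K{\sqrt n}\sup_{k\in\mathbb N}\|T^kx-x\|\tag{5.1}$$

for all such retractions on any convex subset $C$ of any normed space, all $x\in C$ and all $n\in\mathbb N$. By Theorem 3.1, every scheme with a one-letter string is regular.

### 5.1. Cyclic schemes

We include the short proof of a classical estimate.

**Lemma 5.1.** *Let $(S_j)$ be a random walk on $\mathbb Z$, starting at $0$, with independent, identically distributed, symmetric steps of finite variance. If $\mathbb P(S_j=1)>0$ for some $j$, then*

$$\mathbb P(1+S_j\ne0\text{ for all }j\le n)=O(n^{-1/2}).$$

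*Proof.* With probability at least $1/2$, $S_j$ lies in a fixed set of $O(\sqrt j)$ integers. By symmetry and the Cauchy–Schwarz inequality, $\mathbb P(S_{2j}=0)=\sum_k\mathbb P(S_j=k)^2\ge\kappa/\sqrt j$ for some $\kappa>0$.

Let $r_n$ be the probability of no return to $0$ by time $n$. Decomposing at the last visit to $0$, we get

$$1=\sum_{j=0}^n\mathbb P(S_j=0)\,r_{n-j}\ge r_n\sum_{j=0}^n\mathbb P(S_j=0).$$

So $r_n=O(n^{-1/2})$. Some finite sequence of steps, of probability $p>0$, leads from $0$ to $1$ without returning to $0$. The probability in the statement is therefore at most $r_n/p$. □

**Proposition 5.2.** *Every cyclic scheme of period $1$ is regular.*

*Proof.* We may assume that there are no one-letter strings, and that $D=\sup_n\|x_n-x_0\|$ is finite, where $x_n=T^nx$. For $u,v\in V$, put

$$\Delta_{u,v}(n,k)=\|R_ux_n-R_vx_k\|.$$

*Step 1: a recursion.* Let $u$ and $v$ have the same first letter $i$. We claim that there is a probability measure $\Gamma_{u,v}$, depending only on the scheme and with support exactly $\operatorname{supp}\pi_u\times\operatorname{supp}\pi_v$, such that for $n,k\ge1$,

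$$\Delta_{u,v}(n,k)\le\sum_{a,b}\Gamma_{u,v}(a,b)\,\Delta_{a,b}\big(n-\tau(u),k-\tau(v)\big).\tag{5.2}$$

Moreover, $\Gamma_{v,u}(b,a)=\Gamma_{u,v}(a,b)$.

If $|u|,|v|\ge2$, this is the nonexpansivity of $R_i$. For the other cases, let $A$ be the set of strings beginning with $i$, let $B$ be the set of the remaining strings, and put $\beta=\mu(A)$.

Suppose $u=i$ and $|v|\ge2$. Since $R_i$ is sunny, it maps $\beta R_vx_k+(1-\beta)R_{v'}x_k$ to $R_vx_k$. Hence, for $n\ge1$ and $k\ge0$,

$$\begin{aligned}
\Delta_{i,v}(n,k)&\le\|x_n-\beta R_vx_k-(1-\beta)R_{v'}x_k\|\\
&\le\sum_{w\in A}\mu(w)\Delta_{w,v}(n-1,k)+\sum_{w\in B}\mu(w)\Delta_{w,v'}(n-1,k)\\
&\le\sum_w\mu(w)\Delta_{w/i,\,v'}(n-1,k).
\end{aligned}\tag{5.3}$$

The case $|u|\ge2$, $v=i$ is symmetric.

Finally, suppose $u=v=i$. Apply (2.1) with $a=\beta$, and expand $x_n$ and $x_k$. Pair $\beta R_ix_n$ with the terms of $x_k$ indexed by $A$, and $\beta R_ix_k$ with those of $x_n$. This gives

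$$\begin{aligned}
(1+\beta)\Delta_{i,i}(n,k)\le{}&\sum_{w\in A}\mu(w)\big(\Delta_{i,w}(n,k-1)+\Delta_{w,i}(n-1,k)\big)\\
&+\sum_{w,z\in B}\frac{\mu(w)\mu(z)}{1-\beta}\Delta_{w,z}(n-1,k-1),
\end{aligned}$$

where the last sum is absent if $B$ is empty. Apply (5.3) and its symmetric version to the first sum. The resulting weights are symmetric, add up to $1+\beta$, and are positive at every pair $(w/i,z/i)$ with $w,z$ strings. This proves the claim.

*Step 2: a Markov chain.* Fix a terminal letter $c$. Let $(U_t,V_t)$ be the chain with transition probabilities $\Gamma$, starting at $(c,c)$. Both coordinates follow paths from $c$. By Lemma 2.6 their first letters always agree, so the chain is well defined. Every pair of equally long paths from $c$ has positive probability.

The chain can return to $(c,c)$ from every state it reaches. Indeed, extend the two paths leading to that state to closed paths $\gamma_1,\gamma_2$ at $c$. Then $\gamma_1\gamma_2$ and $\gamma_2\gamma_1$ are equally long closed extensions. Since the state space is finite, the hitting times of $(c,c)$ have finite moments of all orders.

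Let $S_j$ be the number of ticks of the first path minus that of the second, at the $j$th return to $(c,c)$. The increments of $(S_j)$ are independent, identically distributed and symmetric, and they have finite variance.

As the period is $1$, some product of $k+1$ strings equals a product of $k$ strings. Append to both a string ending in $c$. By Remark 2.5, we obtain two equally long closed paths at $c$ whose ticks differ by one. Thus Lemma 5.1 applies.

Let $\zeta$ be the first return time at which $1+S_j=0$, and let $\theta$ be the mean return time. For $j=\lfloor N/(2\theta)\rfloor$, Chebyshev's inequality shows that the $j$th return occurs after time $N$ with probability $O(1/N)$. Together with Lemma 5.1, this gives

$$\mathbb P(\zeta>N)=O(N^{-1/2}).\tag{5.4}$$

*Step 3: conclusion.* We always have $|\Delta_{u,v}(n,k)-\Delta_{u,v}(0,0)|\le2D$. So (5.2) implies

$$\Delta_{u,v}(0,0)\le4D+\sum_{a,b}\Gamma_{u,v}(a,b)\Delta_{a,b}(0,0).$$

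Iterate this until the chain hits $(c,c)$, where $\Delta_{c,c}(0,0)=0$. If $h$ is the largest mean hitting time, then

$$\Delta_{u,v}(n,k)\le(2+4h)D\tag{5.5}$$

for all states $(u,v)$ of the chain and all $n,k\ge0$.

Put $n_t=N-\sum_{s<t}\tau(U_s)$ and $k_t=N+1-\sum_{s<t}\tau(V_s)$. Both are positive for $t<N$. By (5.2), the process $\Delta_{U_t,V_t}(n_t,k_t)$, $0\le t\le N$, is a submartingale. It vanishes at $t=\zeta$ if $\zeta\le N$. Stopping at $\min\{\zeta,N\}$ and using (5.5), we obtain

$$\|R_cx_N-R_cx_{N+1}\|\le(2+4h)D\,\mathbb P(\zeta>N).$$

Finally, $\|x_{N+2}-x_{N+1}\|$ is at most the maximum of the left-hand side over the terminal letters $c$. Hence (5.4) gives (5.1). □

### 5.2. Divergence

For the remaining schemes we construct retractions that recognize their position within a string and reverse a sign exactly once in each string. The next lemma supplies the recognition mechanism. We write $\pi_ug=\sum_v\pi_u(v)g(v)$.

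**Lemma 5.3.** *Suppose $\mu$ is not cyclic, has no one-letter strings, and no terminal letter begins all its strings. Then there are functions $g_0=1,g_1,\dots,g_N:V\to[0,\infty)$ spanning $\mathbb R^V$, with the following properties for $1\le r\le N$.*

(a) *For each letter $i$, there is a maximum $\varphi_{i,r}$ of finitely many linear functionals on $\mathbb R^r$ such that $g_r(u)=\varphi_{i,r}(\pi_ug_0,\dots,\pi_ug_{r-1})$ whenever $u$ begins with $i$.*

(b) *For each terminal letter $c$,*

$$\sum_{w\text{ begins with }c}\mu(w)g_r(w)\le g_r(c).$$

*Proof.* Suppose $g_0,\dots,g_{r-1}$ have been chosen, and put $\theta(u)=(\pi_ug_0,\dots,\pi_ug_{r-1})$. Let $f(u)$ be any function depending only on $\theta(u)$ and the first letter of $u$. We claim that

$$g(u)=f(u)+K|\theta(u)|^2+K'$$

is an admissible next function for large $K$ and then large $K'$, where $|\cdot|$ is the Euclidean norm.

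Consider the affine function

$$\lambda_u(y)=f(u)+K\big(2\langle\theta(u),y\rangle-|\theta(u)|^2\big)+K'.$$

It satisfies

$$g(v)-\lambda_u(\theta(v))=f(v)-f(u)+K|\theta(v)-\theta(u)|^2.$$

For large $K$ this is nonnegative whenever $u$ and $v$ have the same first letter, and it vanishes for $u=v$. The first coordinate of $\theta$ is $1$, so $\lambda_u$ agrees on $\theta(V)$ with a linear functional. Taking the maximum over the $u$ beginning with $i$ gives (a). For large $K'$, the function $g$ is nonnegative and satisfies (b), because the weights in (b) add up to less than one.

The same constants can be used for $f$ and for the zero function. So, by adjoining two functions, we can place $f$ in the span. Since $\mathbb R^V$ is finite-dimensional, after finitely many steps the span contains every function of the first letter and of the current vector $\theta$.

At that stage, declare $u\sim v$ when $u$ and $v$ have the same first letter and $\theta(u)=\theta(v)$. The indicator of every class lies in the span, so this relation is stable. By Lemma 2.7 it is equality. Hence the span is $\mathbb R^V$. □

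**Proposition 5.4.** *Suppose $\mu$ is not cyclic and has no one-letter strings. Then there are a finite-dimensional normed space $E$ and sunny nonexpansive retractions of $E$ onto polyhedral convex cones such that $T$ interchanges two distinct points.*

*Proof.* Suppose first that a terminal letter $c$ begins every string. Delete the final $c$ from the strings that end in it. The new scheme $\nu$ has no one-letter strings, and $c$ is not terminal for it. If $\nu$ were cyclic, Lemma 2.6 would show that the infinite powers of its strings coincide. These strings would then be powers of one word, and $\mu$ would satisfy (C3). So $\nu$ is not cyclic.

When the range of $R_c$ is convex, $T_\nu$ maps into this range and agrees there with $T_\mu$. Thus an example for $\nu$ is also one for $\mu$. We may therefore assume the hypotheses of Lemma 5.3.

*Step 1: the retractions.* Write $g=(g_1,\dots,g_N)$. If $|u|=2$, then $\pi_u$ is concentrated at a terminal letter. If $|u|\ne2$, then $\pi_u$ gives positive mass to words of length at least two; for $u=c$, consider $w/c$ with $w$ a string ending in $c$.

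Let $f$ equal $2$ at terminal letters and a large negative number elsewhere. Expressing $f$ through $g_0,\dots,g_N$, we obtain a linear functional $\psi$ with $\psi(1,\pi_ug)=\pi_uf$. Thus

$$\psi(1,\pi_ug)=2\quad\text{if }|u|=2,\qquad\psi(1,\pi_ug)\le-2\quad\text{otherwise}.\tag{5.6}$$

A point of $E$ consists of two numbers $t,s$ and, for each letter $i$, a block

$$(p_i,q_i,s_i,\sigma_i)\in\mathbb R^N\times\mathbb R^N\times\mathbb R\times\mathbb R.$$

The mapping $R_i$ leaves $t$, $p_i$ and $s_i$ unchanged. It first makes the replacements

$$\begin{aligned}
q_i^r&\ \mapsto\ \max\{q_i^r,\ \varphi_{i,r}(t,p_i^1,\dots,p_i^{r-1})\}\qquad(1\le r\le N),\\
\sigma_i+s&\ \mapsto\ \max\{\sigma_i+s,\ \psi(t,p_i)-s_i\},\\
\sigma_i-s&\ \mapsto\ \max\{\sigma_i-s,\ \psi(t,p_i)+s_i\}.
\end{aligned}\tag{5.7}$$

The last two are simultaneous and determine the new $\sigma_i$ and $s$. Using the new values of $q_i$ and $s$, it then sets

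$$(p_j,q_j,s_j,\sigma_j)=(q_i,0,s,0)\qquad\text{for all }j\ne i.\tag{5.8}$$

The thresholds in (5.7) depend only on unchanged coordinates. Hence $R_i$ is a retraction. Its range is described by (5.8) and by the requirement that the quantities on the left of (5.7) be at least their thresholds. This is a polyhedral convex cone.

Along the ray from $R_ix$ through $x$, the thresholds are constant, and each quantity in (5.7) either is constant or stays at or below its threshold. Hence $R_i$ is sunny.

*Step 2: the norm.* A *branch* of $R_i$ is a linear map obtained by replacing every maximum in (5.7), including those defining $\varphi_{i,r}$, by one of its entries. There are finitely many branches. We show that the semigroup generated by all of them is bounded with respect to the Euclidean norm $|\cdot|$.

A product of branches of the same $R_i$ is again a branch of $R_i$. So it suffices to consider $B_k\cdots B_1x$, where $|x|\le1$ and consecutive branches belong to different letters. Let $q_{(k)}$ be the $q$-component of the block of the $k$th letter after step $k$, and let $s_{(k)}$ be the value of $s$ at that time. The values after the first step are uniformly bounded, and $t$ never changes.

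Just before step $k\ge2$, the block of the $k$th letter is $(q_{(k-1)},0,s_{(k-1)},0)$. Therefore $q_{(k)}^r$ is either zero or one of finitely many linear functions of $t,q_{(k-1)}^1,\dots,q_{(k-1)}^{r-1}$. Induction on $r$ bounds $q_{(k)}$ uniformly. The four choices in the last two lines of (5.7) give

$$s_{(k)}\in\Big\{s_{(k-1)},\ -s_{(k-1)},\ \tfrac12\psi(t,q_{(k-1)}),\ -\tfrac12\psi(t,q_{(k-1)})\Big\}.$$

So $s_{(k)}$ is uniformly bounded as well. By (5.7) and (5.8), so are all the other coordinates.

Put $\|x\|=\sup_B|Bx|$, where $B$ runs through this semigroup and the identity. Every branch is nonexpansive in this norm. Each segment in $E$ splits into finitely many closed subsegments on each of which $R_i$ agrees with a branch. Hence $R_i$ is nonexpansive.

*Step 3: the orbit.* Let $\varepsilon=\pm1$, and let $u\in V$ have length at least two and first letter $i$. Define $y(u,\varepsilon)$ by $t=1$, $s=-\varepsilon$ and

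$$(p_j,q_j,s_j,\sigma_j)=\begin{cases}
(g(u),0,-\varepsilon,0),&j\ne i,\\
(g(u'),g(u),\varepsilon,2),&j=i,\ |u|=2,\\
(g(u'),g(u),-\varepsilon,0),&j=i,\ |u|\ge3.
\end{cases}$$

Put $x(\varepsilon)=\sum_w\mu(w)y(w,-\varepsilon)$. This point has $t=1$ and $s=\varepsilon$. For each terminal letter $c$, it satisfies

$$p_c=\sum_w\mu(w)g(w/c)=\pi_cg,\qquad q_c\le g(c),\qquad|s_c|\le1,\qquad\sigma_c\ge0,$$

where the coordinatewise inequality is Lemma 5.3(b).

By Lemma 5.3(a), $R_c$ raises $q_c$ to $g(c)$. By (5.6), the last two thresholds in (5.7) are at most $-1$, so $s$ does not change. Thus $R_cx(\varepsilon)$ has $t=1$ and $s=\varepsilon$, and all its blocks with $j\ne c$ equal $(g(c),0,\varepsilon,0)$.

Now let $u=ic\in V$ have length two, and apply $R_i$. It raises $q_i$ from $0$ to $g(u)$. Since $\psi(1,g(c))=2$, it changes $\sigma_i\pm s$ to $2\mp\varepsilon$. The result is $y(u,\varepsilon)$.

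If $|u|\ge3$ and $u$ begins with $i$, then applying $R_i$ to $y(u',\varepsilon)$ raises $q_i$ from $0$ to $g(u)$. By (5.6), it leaves $\sigma_i$ and $s$ unchanged. The result is again $y(u,\varepsilon)$.

Consequently, $R_wx(\varepsilon)=y(w,\varepsilon)$ for every string $w$, and so $Tx(\varepsilon)=x(-\varepsilon)$. The two points differ in their $s$-coordinate. □

**Theorem 5.5.** *For a scheme $\mu$, the following statements are equivalent:*

(i) *$\mu$ has a one-letter string, or it is cyclic and has period $1$;*

(ii) *$\mu$ is regular;*

(iii) *for all sunny nonexpansive retractions on a convex subset of a normed space, every bounded orbit of $T_\mu$ is asymptotically regular;*

(iv) *for all sunny nonexpansive retractions of a finite-dimensional normed space onto closed and convex sets with a common point, every orbit of $T_\mu$ converges.*

*If they fail, then* (iv) *fails for polyhedral convex cones.*

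*Proof.* Theorem 3.1 and Proposition 5.2 give (i)⇒(ii), and (ii)⇒(iii) is clear.

Assume (iii). In the setting of (iv), each orbit is bounded, so it has a cluster point, which is fixed by $T_\mu$. The distances to this fixed point are nonincreasing, so the orbit converges.

Finally, suppose (i) fails. Then there is no one-letter string, and either the period differs from $1$ or $\mu$ is not cyclic. Proposition 4.3(i) or Proposition 5.4, respectively, shows that (iv) fails for polyhedral convex cones. □

By Proposition 4.2, the rate in (5.1) is optimal for every regular scheme with $m\ge2$.

## 6. Infinite products of discontinuous operators

We finish with the perturbations considered in [22]. The error estimate below follows that paper; the new input is the convergence of the exact orbits.

**Theorem 6.1.** *Let $C$ be a closed and convex subset of a Banach space $E$, and let $R_1,\dots,R_m$ be sunny nonexpansive retractions of $C$ onto sets $F_1,\dots,F_m$ with a common point. Let $A_n^{(i)}:C\to C$ be arbitrary mappings such that*

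$$\|A_n^{(i)}x-R_ix\|\le\gamma_n\|x\|\qquad(x\in C),$$

*where $\gamma_n\ge0$ and $\sum_n\gamma_n<\infty$. For a scheme $\mu$ of period $d$, put*

$$T_n=\sum_{w=i_1\cdots i_r}\mu(w)A_n^{(i_1)}\cdots A_n^{(i_r)}.$$

*Then, for each $x\in C$, the sequence $(T_nT_{n-1}\cdots T_1x)$ converges to a fixed point of $T_\mu$ in each of the following cases:*

(i) *strongly, if $C=E$ is reflexive, the $R_i$ are linear and $d=1$;*

(ii) *strongly, if $C=E$ is reflexive and strictly convex, the $R_i$ are linear and $d\ge1$;*

(iii) *strongly, if $\mu$ is regular and the bounded closed subsets of $C$ are compact;*

(iv) *weakly, if $\mu$ is regular and $E$ is reflexive and has Opial's property.*

*If $E$ is strictly convex, the limit belongs to $F_1\cap\cdots\cap F_m$.*

*Proof.* Fix $z\in\bigcap_iF_i$ and put $H(x)=\|z\|+\|x-z\|$. This convex function dominates $\|x\|$ and satisfies $H(A_n^{(i)}x)\le(1+\gamma_n)H(x)$. Hence

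$$H(T_nx)\le(1+\gamma_n)^\ell H(x).$$

Replacing the factors of a string one at a time, we also get

$$\|T_nx-T_\mu x\|\le\big((1+\gamma_n)^\ell-1\big)H(x).$$

The first estimate shows that our sequence is bounded. The second then shows that it is an inexact orbit of $T_\mu$ with summable errors. By Theorem 2.1, it remains to consider exact orbits.

Cases (i) and (ii) follow from Theorem 4.4. In the other two cases, every exact orbit is bounded and asymptotically regular. In case (iii) it converges as in the proof of Theorem 5.5.

In case (iv) we use Opial's argument [19]. If a subsequence $(y_k)$ of the orbit converges weakly to $y$, then $\liminf\|y_k-T_\mu y\|\le\liminf\|y_k-y\|$, so $T_\mu y=y$. The distances from the orbit to each fixed point converge, so Opial's property excludes two distinct weak cluster points. By reflexivity, the orbit converges weakly.

The last assertion follows from Lemma 2.2. □

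In particular, [22, Theorem 4.2] remains true when uniform convexity is weakened to reflexivity and strict convexity. By Example 2.4, [22, Theorem 4.3] holds in every real or complex reflexive space when $m\ge4$. For $m=2,3$, its conclusion fails in a strictly convex space isomorphic to $\ell_2$, even without errors.

## References

[1] C. Badea and Y. I. Lyubich, *Geometric, spectral and asymptotic properties of averaged products of projections in Banach spaces*, Studia Math. **201** (2010), 21–35.

[2] C. Badea and D. Seifert, *Quantified asymptotic behaviour of Banach space operators and applications to iterative projection methods*, Pure Appl. Funct. Anal. **2** (2017), 585–598.

[3] J.-B. Baillon and R. E. Bruck, *The rate of asymptotic regularity is $O(1/\sqrt n)$*, Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Marcel Dekker, New York, 1996, 51–81.

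[4] H. H. Bauschke, V. Martín-Márquez, S. M. Moffat and X. Wang, *Compositions and convex combinations of asymptotically regular firmly nonexpansive mappings are also asymptotically regular*, Fixed Point Theory Appl. **2012**, Article 53.

[5] M. Bravo and R. Cominetti, *Sharp convergence rates for averaged nonexpansive maps*, Israel J. Math. **227** (2018), 163–188.

[6] R. E. Bruck, *Nonexpansive projections on subsets of Banach spaces*, Pacific J. Math. **47** (1973), 341–355.

[7] R. E. Bruck and S. Reich, *Nonexpansive projections and resolvents of accretive operators in Banach spaces*, Houston J. Math. **3** (1977), 459–470.

[8] D. Butnariu, S. Reich and A. J. Zaslavski, *Convergence to fixed points of inexact orbits of Bregman-monotone and of nonexpansive operators in Banach spaces*, Fixed Point Theory and Applications, Yokohama Publishers, Yokohama, 2006, 11–32.

[9] Y. Censor, T. Elfving and G. T. Herman, *Averaging strings of sequential iterations for convex feasibility problems*, Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, Amsterdam, 2001, 101–113.

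[10] R. Cominetti, J. A. Soto and J. Vaisman, *On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math. **199** (2014), 757–772.

[11] M. G. Crandall and T. M. Liggett, *Generation of semi-groups of nonlinear transformations on general Banach spaces*, Amer. J. Math. **93** (1971), 265–298.

[12] S. Eilenberg, *Automata, Languages, and Machines, Vol. A*, Academic Press, New York, 1974.

[13] S. R. Foguel, *On the "zero-two" law*, Israel J. Math. **10** (1971), 275–280.

[14] I. Halperin, *The product of projection operators*, Acta Sci. Math. (Szeged) **23** (1962), 96–99.

[15] S. Ishikawa, *Fixed points and iteration of a nonexpansive mapping in a Banach space*, Proc. Amer. Math. Soc. **59** (1976), 65–71.

[16] Y. Kobayashi, *Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups*, J. Math. Soc. Japan **27** (1975), 640–665.

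[17] K. G. Larsen and A. Skou, *Bisimulation through probabilistic testing*, Inform. and Comput. **94** (1991), 1–28.

[18] J. von Neumann, *On rings of operators. Reduction theory*, Ann. Math. **50** (1949), 401–485.

[19] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. **73** (1967), 591–597.

[20] D. Ornstein and L. Sucheston, *An operator theorem on $L_1$ convergence to zero with applications to Markov kernels*, Ann. Math. Statist. **41** (1970), 1631–1639.

[21] S. Reich, *A limit theorem for projections*, Linear Multilinear Algebra **13** (1983), 281–290.

[22] S. Reich and Z. Salinas, *Infinite products of discontinuous operators in Banach and metric spaces*, Linear Nonlinear Anal. **1** (2015), 169–200.

[23] S. Reich and I. Shafrir, *The asymptotic behavior of firmly nonexpansive mappings*, Proc. Amer. Math. Soc. **101** (1987), 246–250.

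[24] G.-C. Rota and W. G. Strang, *A note on the joint spectral radius*, Indag. Math. **22** (1960), 379–381.

[25] A. Sipoş, *The asymptotic behaviour of convex combinations of firmly nonexpansive mappings*, arXiv:1802.08476.
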